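\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thm*}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\Pb}{\overline{\mathbb P}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eb}{\bar{\mathcal E}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{The price of conformity and diversity in replicator-mutator filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
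\maketitle

\begin{abstract}
Pathiraja and Wacker placed the Kushner-Stratonovich equation in a two-parameter
family of replicator-mutator equations, in which $r$ is the strength of selection
and $s$ rewards conformity ($s>0$) or diversity ($s<0$). They used this family to
tune linear-Gaussian filters. We ask how much a given pair $(r,s)$ can lose against
the optimal filter when the model is non-linear. The worst-case ratio of mean
squared errors in the observed feature, over all signals, bounded sensors,
dimensions and horizons, is exactly $1/(r-2s)$ if $(r-s)^2\le r<2(r-s)$, and is
infinite otherwise. We also determine how the filter fails outside this region. For
rare mutations among finitely many traits, the error follows a power law whose
exponent is explicit and does not depend on the number of traits or on their
geometry. It has five phases, in one of which conformity stops the error from
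tending to zero. In particular, arbitrarily weak additive or multiplicative
inflation has an unbounded price, although it is almost free in every
linear-Gaussian model.
\end{abstract}

\tableofcontents

\section{Introduction}

Selection acts on a population as a likelihood acts on a prior, and mutation acts
as the prediction step of a filter \cite{Sha09,Har09}. Pathiraja and Wacker
\cite{PW24a} developed this correspondence in continuous time, for a fitness
function that also depends on the rest of the population. The result is a family of
filters, one member of which is Bayes' rule. They showed that other members perform
better on a scalar linear-Gaussian model with a biased drift, and left the
performance of the family on non-linear and multivariate models open.

Such a tuning is an insurance against model error, so it is natural to ask for its
premium: \emph{if the model was right after all, by what factor can the tuned filter
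be worse than the optimal one?} In evolutionary terms, how badly can a preference
for conformity or diversity impair the ability of a population to follow a moving
optimum? This paper answers the question for every member of the family.

\subsection{Non-local replicator-mutator equations}

Let $X$ be a Markov signal in a trait space $E$, let $h:E\to\R^n$ map traits to
features, and let
\begin{equation}\label{eq:obs}
 dZ_t=h(X_t)\,dt+dB_t,
\end{equation}
with $B$ a standard Brownian motion independent of $X$. A noise covariance $\Xi$ is
accommodated by replacing $h$ with $\Xi^{-1/2}h$. On a grid $t_i=iT/d$, the
observations are smoothed to $\dot Z^d_t=h(X_{t_i})+\frac dT(B_{t_{i+1}}-B_{t_i})$
for $t\in[t_i,t_{i+1})$. The model of \cite{PW24a}, whose fitness goes back to
\cite{CHR06}, is
\begin{equation}\label{eq:CK}\tag{$\mathbf{CK}_d$}
\begin{split}
 \partial_t\rho_t&=\underbrace{\mathcal L^*\rho_t}_{\text{mutation}}
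 +\underbrace{\rho_t\big(\E_{z\sim\rho_t}[f_t(\cdot,z)]-\E_{\rho_t}[f_t]\big)}_{\text{replication}},\\
 f_t(x,z)&=-\frac r2|h(x)-\dot Z^d_t|^2+s\,(h(x)-\dot Z^d_t)\cdot(h(z)-\dot Z^d_t),
 \qquad r>0,\ s<r.
\end{split}
\end{equation}
The population estimates $h(X_t)$ by its mean feature $m_t=\E_{\rho_t}[h]$. The
choice $(r,s)=(1,0)$ leads to the Kushner-Stratonovich equation as $d\to\infty$.
Throughout, we write
\[
 a:=r-s>0
\]
for the gain with which the observations enter.

\subsection{Errors of optimal and mistuned filters}

Duncan \cite{Dun70} identified the cumulative error of the optimal filter with twice
the mutual information between signal and observations. Weissman \cite{Wei10}
treated the Bayes filter of a wrong signal law, and pathwise versions appear in
\cite{VW11}. Robustness to wrong dynamics or approximate coefficients is studied in
\cite{CvH07,CF23,GACM26}, through bounds on the distance between two filters. Such
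bounds do not give the worst-case ratio of the errors, which turns out to be
approached where the optimal error is small. The standard example of that regime is
a finite chain that switches at a rate $\eps\to0$. Its optimal error is of order
$\eps\log(1/\eps)$ \cite{Won65,KZ96,Gol00}, and the brief false excursions of the
optimal filter are analysed in \cite{BCNP22}.

Some members of the family have relatives in discrete time. For $s=0$ it is a
tempered posterior, and for $s=0$, $r\le1$ our upper bound is a white noise form of
the information bounds for exponential weights \cite{Zha06,Aud09}. The shifted losses
of \cite{HZC23} correspond to $s=-r$. The under- and over-reacting learners of
\cite{ENS10} correspond to $r=a^2$. For the full family, the error analyses we know
of are the linear-Gaussian ones in \cite{PW24a,PW24b}.

\subsection{Main contributions}

Let $\cE_T$ be the mean squared error of $m_t$, integrated over $[0,T]$, in the limit
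$d\to\infty$. Let $\cE_T^*$ be that of the optimal filter.

\begin{thm*}\textbf{(Informal Theorem \ref{thm:ratio}.)}
Over all correctly specified models with bounded $h$, and all horizons,
\[
 \sup\frac{\cE_T}{\cE^*_T}=
 \begin{cases}\dfrac1{r-2s}&\text{if }(r-s)^2\le r<2(r-s),\\[6pt]
 \infty&\text{otherwise.}\end{cases}
\]
\end{thm*}

The upper bound comes from an exact balance between error, population variance and
relative entropy (Theorem \ref{thm:balance}), which extends the identities of Duncan
and Weissman to the whole family.

Our second main result, Theorem \ref{thm:exp}, measures the failure. For any finite
set of traits with distinct features, and any positive switching and mutation rates
of order $\eps$, the long-run error is $\eps^{\gamma+o(1)}$ with
\begin{equation}\label{eq:gamma1}
 \gamma=\frac1{a^2}\big(\min\{a^2,\ r,\ 2a,\ a^2+2a-r\}\big)^+.
\end{equation}
The table lists the five phases. The theorem also allows the mutation and switching
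rates to have different orders of magnitude.

\begin{center}
\begin{tabular}{|c|c|c|}\hline
\textbf{Parameters}&\textbf{Behaviour of the population}&\textbf{Exponent $\gamma$}\\\hline
$a^2\le r\le2a$&tracks with the optimal exponent&$1$\\\hline
$r<a^2$, $\ r\le2a$&noise causes sweeps of wrong traits&$r/a^2$\\\hline
$2a<r<a^2$&wrong sweeps occur and then persist&$2/a$\\\hline
$r>2a$, $\ a^2\le r<a^2+2a$&recovers slowly after a switch&$(a^2+2a-r)/a^2$\\\hline
$r\ge a^2+2a$&locks in&$0$\\\hline
\end{tabular}
\end{center}

Finally, Lemma \ref{lem:lin} shows that over linear-Gaussian models of all
dimensions the ratio is bounded exactly when $r<2a$, that is, when $s<r/2$. The
constraint $a^2\le r$ therefore cannot be detected in the linear theory.

\subsection{Notation}

\begin{itemize}
\item[] $\sP$ is the law of the signal path on $[0,T]$. $\sQ$ is the path law of the
mutation process, with generator $\mathcal L$ and initial law $\rho_0$, and
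$\sQ[\cdot]$ is its expectation. The model is \emph{correctly specified} if $\sP=\sQ$.
\item[] $V_t=\E_{\rho_t}[|h-m_t|^2]$ is the variance of the feature in the population.
\item[] $\cE_T=\int_0^T\E|h(X_t)-m_t|^2dt$ and $\cV_T=\int_0^T\E V_t\,dt$.
\item[] $\cE^*_T=\int_0^T\E|h(X_t)-\E[h(X_t)\mid\mathcal Z_t]|^2dt$, where
$\mathcal Z_t=\sigma(Z_u:u\le t)$.
\item[] $\Pi^*_T$ is the conditional law of the signal path given $\mathcal Z_T$.
\item[] $\alpha_0=r/a^2$ and $\lambda_0=(2s-r)^+/a^2$. Note that $r-2s=2a-r$.
\end{itemize}

\section{The non-local replicator-mutator \& an information balance}

Except in Section \ref{sec:lin}, $E$ is Polish, paths are c\`adl\`ag, and $h$ is
bounded and continuous. Up to terms that do not depend on $x$, the fitness
$\E_{z\sim\rho_t}[f_t(x,z)]$ equals $h(x)\cdot(a\dot Z^d_t+sm_t)-\frac r2|h(x)|^2$.
We therefore work with the Feynman-Kac form
\begin{equation}\label{eq:FK}
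\begin{split}
 w_t(x)&=\exp\Big(\int_0^th(x_u)\cdot(a\,dZ_u+s\,m_u\,du)-\frac r2\int_0^t|h(x_u)|^2du\Big),\\
 \Pi_t(dx)&=\frac{w_t(x)\,\sQ(dx)}{\sQ[w_t]},\qquad m_t=\int h(x_t)\,\Pi_t(dx).
\end{split}
\end{equation}
Here $\Pi_t$ is a law on paths, or lineages, and $\rho_t$ is its marginal at time
$t$. With $Z^d$ in place of $Z$, this is the mild form of \eqref{eq:CK}. The
following lemma is proved in Section \ref{sec:pfwell}.

\begin{lemma}\label{lem:well}
System \eqref{eq:FK} has a unique solution. It is adapted to $(\mathcal Z_t)$, and
the mean feature of \eqref{eq:CK} at time $t$ converges to $m_t$ in $L^2$ as
$d\to\infty$. Moreover,
\begin{equation}\label{eq:logPi}
 d\log\frac{d\Pi_t}{d\sQ}(x)=a\,(h(x_t)-m_t)\cdot(dZ_t-m_t\,dt)
 -\frac r2|h(x_t)-m_t|^2dt+\frac{r-a^2}2V_t\,dt.
\end{equation}
\end{lemma}

The marginal thus satisfies, in the weak sense, the It\^o equation
\begin{equation}\label{eq:ito}
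 d\rho_t=\mathcal L^*\rho_t\,dt+a\,\rho_t(h-m_t)\cdot(dZ_t-m_t\,dt)
 +\frac{a^2-r}2\rho_t\big(|h-m_t|^2-V_t\big)dt.
\end{equation}
For a linear-Gaussian model, \eqref{eq:ito} gives exactly the mean and covariance
equations analysed in \cite[Section 4]{PW24a}. It differs from the modified Zakai
and Kushner equations printed there. The unnormalised equation (3.7) of that paper
omits the term $s\,h\cdot m_t$ present in its (3.6), and its It\^o correction
carries $a$ in place of $a^2$. We use neither of those forms.

The next identity is proved in Section \ref{sec:pfbalance}. It belongs to the line
of thought, begun by Kimura \cite{Kim61}, that equates the load of a population with
the information it gains.

\begin{theorem}\label{thm:balance}\textbf{Information balance.}
Let $r>0$, $s<r$ and $\KL(\sP\|\sQ)<\infty$. Then
\begin{equation}\label{eq:balance}
 (r-2s)\,\cE_T+(r-a^2)\,\cV_T+2\,\E\,\KL(\Pi_T^*\|\Pi_T)=\cE_T^*+2\,\KL(\sP\|\sQ).
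\end{equation}
In particular, if $a^2\le r<2a$, then $\cE_T\le(\cE_T^*+2\KL(\sP\|\sQ))/(r-2s)$.
\end{theorem}

The identity also supports the calibration rule of \cite{PW24a}, which matches the
population variance to the error. If $\cV_T=\cE_T$ and $a<2$, then
$\cE_T\le(\cE^*_T+2\KL(\sP\|\sQ))/(a(2-a))$, whatever the value of $r$.

\section{Rare mutations and the worst-case error}

We now show that the signs of the two coefficients in \eqref{eq:balance} mark real
changes in the behaviour of the population.

\subsection{A universal error exponent}

Let $E=\{1,\dots,N\}$ with $N\ge2$, and let the features $h_1,\dots,h_N\in\R^n$ be
distinct. Let $\Lambda$ and $\Gamma$ be generator matrices whose off-diagonal
entries are all positive, and let $\theta>0$. The population mutates with generator
$\eps\Lambda$, from a fixed $\rho_0$ with positive entries. The signal is stationary
with generator $\eps^\theta\Gamma$. The following theorem is proved in Section
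\ref{sec:pfexp}.

\begin{theorem}\label{thm:exp}\textbf{Error exponent.}
Let $r>0$ and $s<r$. As $\eps\to0$, uniformly in $T\ge\eps^{-2\theta}$,
\begin{equation}\label{eq:gamma}
 \frac{\cE_T}T=\eps^{\gamma+o(1)},\qquad
 \gamma=\min\Big\{2,\ \big(\min\{\theta,\alpha_0\}-\lambda_0\big)^+\Big\}.
\end{equation}
If $\lambda_0>\theta$, then $\cE_T/T$ stays bounded away from zero.
\end{theorem}

For $\theta=1$ this is \eqref{eq:gamma1}. The formula can be guessed from two traits
at unit distance. The log-odds of the wrong trait has variance $a^2$ per unit time.
Its drift is $-r/2$ when that trait is rare and $s-r/2$ when it is common, and
mutation confines it to about $\pm\log(1/\eps)$. Errors therefore begin at rate
$\eps^\theta$ through switches and at rate $\eps^{\alpha_0}$ through noise, and each
lasts about $\eps^{-\lambda_0}$. The cap at $2$ is the squared bias from
mutation-selection balance.

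With more traits this picture is not a proof. Several wrong traits can be common at
once, they interact through $m_t$, and no explicit invariant law is available. The
theorem says that none of this changes the exponent. The proof regularises the
logarithm of a trait's frequency in two opposite ways, one for conformity and one
for diversity, so that coexisting traits can be controlled without loss.

For these models the theorem also settles, at the level of exponents, whether
non-locality helps under misspecification. The optimal filter has exponent $\theta$,
and the untuned filter has exponent $\min\{1,\theta\}$. If $\theta\le2$, the exponent
$\theta$ is recovered exactly when $\theta a^2\le r\le2a$. If $\theta>2$, no tuning
recovers it. The local choice $s=0$, $r=1/\theta$ always attains the best exponent
in the family.

\subsection{The exact worst-case ratio}

Set $R(r,s)=1/(r-2s)$ if $a^2\le r<2a$, and $R(r,s)=\infty$ otherwise. The proof of
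the next theorem is in Section \ref{sec:pfratio}.

\begin{theorem}\label{thm:ratio}\textbf{Worst-case ratio.}
Let $r>0$ and $s<r$. The supremum of $\cE_T/\cE_T^*$ over all correctly specified
models and horizons with $\cE_T^*>0$ equals $R(r,s)$. It is approached within each
of the following classes.
\begin{enumerate}
\item[(i)] Stationary two-state chains with features $0,1$ and both rates equal to
$\eps$. Here $\cE_T/\cE_T^*\to R(r,s)$ as $\eps\to0$, uniformly in $T\ge\eps^{-2}$.
\item[(ii)] Scalar signals $dX_t=\sigma\,dW_t$ with $\sigma>0$ and a smooth bounded
initial density, observed through any one fixed smooth bounded $h$ with $h(0)=0$ and
$h(1)=1$.
\end{enumerate}
\end{theorem}

Part (i) shows that the loss persists in the long run. Part (ii) shows that it
occurs among the diffusion models of \cite{PW24a}. The region where $R$ is finite is
bounded: in it $r<4$ and $-\frac14\le s<2$. There $r-2s\le1-(1-a)^2$, so $R=1$ only
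for Bayes' rule. Bayes' rule lies on the boundary of the region, and $R$ jumps from
$1$ to $\infty$ as one leaves it.

\section{Comparison with covariance inflation: the linear-Gaussian case}\label{sec:lin}

Let $dX_t=GX_t\,dt+\Sigma^{1/2}dW_t$ and $h(x)=Hx$ in any dimensions, with
$\Sigma\ge0$ and $X_0\sim\mathcal N(\hat x_0,C_0)$, $C_0>0$. The population is
$\mathcal N(\hat x_t,C_t)$, so that $m_t=H\hat x_t$, where \cite[Section 4]{PW24a}
\begin{equation}\label{eq:lin}
 d\hat x_t=G\hat x_t\,dt+a\,C_tH^\top(dZ_t-H\hat x_t\,dt),\qquad
 \dot C_t=GC_t+C_tG^\top+\Sigma-r\,C_tH^\top HC_t.
\end{equation}
The following lemma is proved in Section \ref{sec:pflin}.

\begin{lemma}\label{lem:lin}
The supremum of $\cE_T/\cE_T^*$ over these models is finite if and only if $s<r/2$.
In that case
\[
 \frac{a^2/r}{r-2s}\ \le\ \sup\frac{\cE_T}{\cE^*_T}\ \le\
 \frac{\max\{a^2/r,\ 1+a^2-r\}}{r-2s},
\]
and the two bounds coincide when $(r-1)(r-a^2)\ge0$.
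\end{lemma}

In \cite{PW24a}, multiplicative inflation of strength $\eta$ is identified with
$(r,s)=(1+\eta,0)$, and additive inflation with $(r,s)=(1-2\eta,-2\eta)$. By Lemma
\ref{lem:lin}, each costs a factor $1+O(\eta)$ on all linear-Gaussian models. But
each has $r<a^2$. On correctly specified slow chains their exponents are
$1/(1+\eta)$ and $1-2\eta$, so their price is unbounded for every $\eta>0$.

The pair $(r,s)=(0.13,-1.18)$, selected in \cite{PW24a} for one biased linear
system, shows how large the gap can be. Its worst linear-Gaussian ratio is about
$5.3$. On slow chains its error is about $\eps^{0.076}$, against
$\eps\log(1/\eps)$ for the optimal filter.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:well}}\label{sec:pfwell}

\begin{proof}
Under the usual equivalent reference measure \cite{BC09}, $Z$ is a Brownian motion
independent of $X$. We fix there a version of $\int_0^th(x_u)\cdot dZ_u$ that is
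jointly measurable in $x$ and $Z$. Apply Lemma \ref{lem:volterra} with
\[
 H_t(x)=h(x_t),\qquad Y_t(x)=a\int_0^th(x_u)\cdot dZ_u-\frac r2\int_0^t|h(x_u)|^2du.
\]
This gives existence and uniqueness. The Picard iterates are adapted, so $m$ is too.

With $Z^d$ in place of $Z$, the noise part of $Y_t(x)$ is the Wiener integral of the
$L^2[0,T]$ projection of $a\one_{[0,t]}h(x_\cdot)$ onto step functions on the grid.
It converges in $L^2$ and is Gaussian with uniformly bounded variance. The remaining
part is bounded, and converges because $h(X_\cdot)$ is c\`adl\`ag. Lemma
\ref{lem:volterra} then gives the convergence of the means.

By It\^o's formula,
$dw_t=w_t\big[h(x_t)\cdot(a\,dZ_t+sm_tdt)+\frac{a^2-r}2|h(x_t)|^2dt\big]$.
Since $h$ is bounded, the stochastic Fubini theorem applies. Using
$\E_{\rho_t}|h|^2=V_t+|m_t|^2$, we obtain
\[
 d\log\sQ[w_t]=m_t\cdot(a\,dZ_t+sm_t\,dt)+\frac{a^2-r}2V_t\,dt-\frac r2|m_t|^2dt.
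\]
Subtract this from $d\log w_t$ and use $|h|^2-|m|^2=|h-m|^2+2m\cdot(h-m)$. This is
\eqref{eq:logPi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:balance}}\label{sec:pfbalance}

\begin{proof}
We may put $x=X$ in \eqref{eq:logPi}, because $\sP\ll\sQ$ and $X$ is independent of
$Z$ under the reference measure. By \eqref{eq:obs},
$dZ_t-m_tdt=(h(X_t)-m_t)dt+dB_t$. The integral against $B$ has a bounded adapted
integrand, so
\begin{equation}\label{eq:gain}
 2\,\E\log\frac{d\Pi_T}{d\sQ}(X)=(2a-r)\,\cE_T+(r-a^2)\,\cV_T.
\end{equation}
By the Kallianpur-Striebel formula \cite{BC09}, $\Pi_T^*$ is given by \eqref{eq:FK}
with $(r,s)=(1,0)$ and $\sP$ in place of $\sQ$. In that case \eqref{eq:gain} is
Duncan's identity
\begin{equation}\label{eq:duncan}
 2\,\E\log\frac{d\Pi^*_T}{d\sP}(X)=\cE_T^*.
\end{equation}
Since $\Pi^*_T$ is the conditional law of $X$ given $\mathcal Z_T$,
\[
 \E\,\KL(\Pi_T^*\|\Pi_T)=\E\Big[\log\frac{d\Pi_T^*}{d\sP}(X)+\log\frac{d\sP}{d\sQ}(X)
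 -\log\frac{d\Pi_T}{d\sQ}(X)\Big].
\]
Inserting \eqref{eq:gain} and \eqref{eq:duncan} gives \eqref{eq:balance}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}\label{sec:pfexp}

\begin{proof}
Write $\Eb$ and $\Pb$ for expectation and probability at a time drawn uniformly from
$[0,T]$, and put $\eb=\cE_T/T=\Eb|h_X-m|^2$. We drop the time index and write $\rho_i$
for the frequency of trait $i$. The numbers $\pi_i=\Pb(X=i)$ are positive and do not
depend on $\eps$. Constants $c,C>0$ may change from line to line, but never depend
on $\eps$ or $T$.

\medskip\noindent\textbf{Step 1. Coordinates and averaging.}
Let $M=1+\sum_i\eps/\rho_i$. We claim that
\begin{equation}\label{eq:mom}
 \Eb[M^p]\le C_p\qquad\text{for every }p\ge1.
\end{equation}
By \eqref{eq:ito}, $\log\rho_i$ has bounded diffusion coefficient, and its drift is
$\eps(\Lambda^\top\rho)_i/\rho_i$ plus a bounded term. Positivity of the mutation
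rates gives $(\Lambda^\top\rho)_i\ge c-C\rho_i$. So for $z=\eps/\rho_i$, the drift of
$z^p$ is at most $z^p(C_p-cz)\le C_p'-z^p$. Localisation and Fatou's lemma applied to
$e^tz_t^p$ give $\E z_t^p\le z_0^p+C'_p$, which proves \eqref{eq:mom}.

Fix a reference trait $k$ and put
\[
 v_i=h_i-h_k,\qquad\bar v=\sum_i\rho_iv_i=m-h_k,\qquad
 \ell_i=\log\frac{\rho_i}{\rho_k},\qquad F_\alpha=\sum_{i\ne k}e^{\alpha\ell_i}.
\]
Thus $v_k=0$ and $\ell_k=0$. Let $v_*=\min_{i\ne k}|v_i|>0$. While the signal is at
$y$, equation \eqref{eq:ito} gives
\begin{equation}\label{eq:ell}
 d\ell_i=\Big(v_i\cdot u-\frac r2|v_i|^2+\mu_i\Big)dt+a\,v_i\cdot dB,
 \qquad u:=av_y+s\bar v,
\end{equation}
where $\mu_i=\eps(\Lambda^\top\rho)_i/\rho_i-\eps(\Lambda^\top\rho)_k/\rho_k$ satisfies
\begin{equation}\label{eq:mu}
 -C\eps/\rho_k\le\mu_i\le C\eps/\rho_i.
\end{equation}
The generator of \eqref{eq:ell} is $\cA=\cS+\sum_{i\ne k}\mu_i\partial_i$, with
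selection part
\[
 \cS=\sum_{i\ne k}\Big(v_i\cdot u-\frac r2|v_i|^2\Big)\partial_i
 +\frac{a^2}2\sum_{i,j\ne k}v_i\cdot v_j\,\partial_i\partial_j.
\]
Suppose that $U$ is a bounded $C^2$ function of $\ell$ that does not depend on $\eps$,
and that $\cA U\le g$ with $|g|\le CM^p$. Apply It\^o's formula to $\one_{\{X=y\}}U$,
localise, and pass to the limit using \eqref{eq:mom}. Since $T\ge\eps^{-2\theta}$,
\begin{equation}\label{eq:dynkin}
 \Eb[g;\,X=y]+\eps^\theta\,\Eb[\Gamma_{Xy}U]\ge-C\eps^{2\theta}.
\end{equation}

In Steps 2 to 4 we fix $\alpha,\lambda>0$, write $F=F_\alpha$, and treat two cases
together:
\begin{enumerate}
\item[(A)] $y=k$, $\ \alpha<\alpha_0$ and $\lambda>\lambda_0$;
\item[(B)] $|v_y|=v_*$, $\ \alpha<\lambda_0$ and $\lambda>\alpha_0$.
\end{enumerate}
In (B) the true trait is a nearest neighbour of $k$. This case arises only if
$\lambda_0>0$, and then $s>0$.

\medskip\noindent\textbf{Step 2. Near fixation of $k$.}
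We have
\begin{equation}\label{eq:SF}
 \cS F=\alpha\sum_{i\ne k}e^{\alpha\ell_i}
 \Big[\frac{a^2\alpha-r}2|v_i|^2+a\,v_i\cdot v_y+s\,v_i\cdot\bar v\Big].
\end{equation}
In case (A), $v_y=0$ and $a^2\alpha<r$. In case (B), $v_i\cdot v_y\le|v_i|^2$ and
$a^2\alpha-r+2a<0$. Also $\bar v\to0$ and $\rho_k\to1$ as $F\to0$. Hence we can fix
$f\in(0,1)$ such that, on $\{F\le f\}$, every bracket is at most $-c$,
$\rho_k\ge\frac12$, and $|\bar v|\le v_*/2$.

By \eqref{eq:mu}, mutation adds at most $C\sum_{i\ne k}e^{\alpha\ell_i}\eps/\rho_i$.
Half of the negative drift absorbs the $i$th term unless $\rho_i\le C\eps$. In that
event $e^{\alpha\ell_i}\le C\eps^\alpha$. Therefore
\begin{equation}\label{eq:inner}
 \cA F\le-cF+C\eps^\alpha M\qquad\text{on }\{F\le f\}.
\end{equation}

\medskip\noindent\textbf{Step 3. Away from fixation of $k$.}
We construct a smooth function $\Psi(\ell)$, a probability vector $\nu(\ell)$ on $E$
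and a number $b\in(0,1]$, none depending on $\eps$, with
\begin{equation}\label{eq:Psi1}
 |\Psi+\log\rho_k|\le C,\qquad\partial_i\Psi=\nu_i\le C\rho_i^b\quad(i\ne k),
\end{equation}
and, writing $\tilde v=\sum_i\nu_iv_i$,
\begin{equation}\label{eq:Psi2}
 \cS\Psi-\frac{\lambda a^2}2|\tilde v|^2\le-c\qquad\text{on }\{F\ge f/2\}.
\end{equation}
Put $S=\sum_i\nu_i|v_i|^2\ge|\tilde v|^2$. Whenever $\partial_i\Psi=\nu_i$,
\begin{equation}\label{eq:SPsi}
 \cS\Psi=\tilde v\cdot u-\frac r2S+\frac{a^2}2\sum_{i,j\ne k}v_i\cdot v_j\,\partial_i\partial_j\Psi.
\end{equation}

\emph{Conformity, $s\ge0$.} For $b\in(0,1]$ and $K>0$, let
\[
 \Psi=\frac1b\log\sum_{i}e^{b\ell_i+K|v_i|^2},\qquad\nu_i\propto\rho_i^be^{K|v_i|^2}.
\]
Both $\Psi$ and $-\log\rho_k$ are within a constant of $\max_i\ell_i$, and
$\sum_i\rho_i^b\ge1$. This gives \eqref{eq:Psi1} for each fixed $b$ and $K$. In the
rest of this case, $o(1)$ refers to $b\to0$ and $K\to\infty$, uniformly on
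$\{F\ge f/2\}$. The last term of \eqref{eq:SPsi} equals
$\frac{a^2b}2(S-|\tilde v|^2)=o(1)$.

The vector $\nu$ maximises $\sum_iq_i(K|v_i|^2+b\log\rho_i-\log q_i)$ over
probability vectors $q$. The value at $q=\nu$ is at most $KS+\log N$. The value at
$q=\rho$ is at least $K|\bar v|^2$, since $b\le1$. Furthermore, on $\{F\ge f/2\}$
some $i\ne k$ has $\ell_i\ge-C_0$, with $C_0>0$ independent of $b$ and $K$. Then
$\nu_k\le\nu_k/\nu_i\le e^{C_0-Kv_*^2}$, while $S\ge v_*^2(1-\nu_k)$. Together these
facts give
\begin{equation}\label{eq:key}
 |\bar v|^2\le S+o(1),\qquad v_*^2\le S+o(1).
\end{equation}

In case (A), $\tilde v\cdot u=s\,\tilde v\cdot\bar v\le\frac s2(|\tilde v|^2+S)+o(1)$.
The left side of \eqref{eq:Psi2} is therefore at most
\[
 -\frac a2S+\frac{s-\lambda a^2}2|\tilde v|^2+o(1)
 \le-\frac12\min\{a,\ r-2s+\lambda a^2\}\,S+o(1).
\]
In case (B), \eqref{eq:key} gives $|u|\le av_*+s|\bar v|\le r\sqrt S+o(1)$.
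Completing the square in $\tilde v$, the left side of \eqref{eq:Psi2} is at most
\[
 \frac{|u|^2}{2\lambda a^2}-\frac r2S+o(1)\le-\frac r2\Big(1-\frac{\alpha_0}\lambda\Big)S+o(1).
\]
In both cases the coefficient of $S$ is negative, by the choice of $\lambda$. Since
$S\ge v_*^2-o(1)$, we obtain \eqref{eq:Psi2} by fixing $b$ small and $K$ large.

\emph{Diversity, $s<0$.} Only case (A) occurs. For $\eta>0$ we take the Moreau
envelope \cite{Mor65}
\[
 \Psi=\min_{\xi\in\R^n}\Big\{\Theta(\xi)+\frac\eta2|\xi|^2\Big\},\qquad
 \Theta(\xi)=\log\sum_ie^{\ell_i+v_i\cdot\xi}.
\]
The minimiser $\xi$ is unique, and it is smooth in $\ell$ by the implicit function
theorem. With $\nu_i\propto\rho_ie^{v_i\cdot\xi}$, we have $\partial_i\Psi=\nu_i$ and
$\tilde v=\nabla\Theta(\xi)=-\eta\xi$. So $|\xi|\le\max_i|v_i|/\eta$. As
$\Theta(0)=-\log\rho_k$, this gives \eqref{eq:Psi1} with $b=1$.

The function $\Theta$ is convex and $\nabla\Theta(0)=\bar v$, so
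$(\tilde v-\bar v)\cdot\xi\ge0$. Hence $\tilde v\cdot\bar v\ge|\tilde v|^2$, and
$\tilde v\cdot u=s\,\tilde v\cdot\bar v\le0$. Next, for $\zeta\in\R^n$,
\[
 \Psi\big((\ell_i+v_i\cdot\zeta)_i\big)\le\Theta(\xi)+\frac\eta2|\xi-\zeta|^2,
\]
with equality at $\zeta=0$. Comparing Laplacians in $\zeta$ at $0$ gives
$\sum v_i\cdot v_j\,\partial_i\partial_j\Psi\le n\eta$. Thus
\[
 \cS\Psi\le-\frac r2S+\frac{a^2n\eta}2.
\]
Suppose that $S\le2a^2n\eta/r$ at some point. Then $1-\nu_k\le S/v_*^2=O(\eta)$, so
$|\xi|=|\tilde v|/\eta=O(1)$. It follows that
$e^{\ell_i}=e^{-v_i\cdot\xi}\nu_i/\nu_k=O(\eta)$ for all $i\ne k$, with constants
independent of $\eta$ and $\ell$. For small $\eta$ this contradicts $F\ge f/2$. With
such an $\eta$ fixed, $\cS\Psi\le-a^2n\eta/2$ on $\{F\ge f/2\}$, which gives
\eqref{eq:Psi2}.

\medskip\noindent\textbf{Step 4. Gluing.}
The function $U_1=-e^{-\lambda\Psi}$ is bounded. By \eqref{eq:mu} and
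\eqref{eq:Psi1},
\[
 \sum_{i\ne k}\nu_i\mu_i\le C\eps^b\sum_i(\eps/\rho_i)^{1-b}\le C\eps^bM.
\]
So \eqref{eq:Psi2} gives $\cA U_1\le\lambda e^{-\lambda\Psi}(-c+C\eps^bM)$ on
$\{F\ge f/2\}$. The last term is absorbed unless $\eps^bM\ge c$, and then it is at
most $C\eps^\theta M^p$ with $p=1+\theta/b$. Hence
\begin{equation}\label{eq:outer}
 \cA U_1\le-c\rho_k^\lambda+C\eps^\theta M^p\qquad\text{on }\{F\ge f/2\}.
\end{equation}
Let $U_0=A(F-3f/4)$, where $Af/4>1+\sup|U_1|$. Let $\omega$ be smooth and convex,
with $\omega(t)=|t|$ for $|t|\ge1$. Define the smoothed minimum
\[
 U=\tfrac12\big(U_0+U_1-\omega(U_0-U_1)\big).
\]
Then $U=U_0$ near $\{F\le f/2\}$ and $U=U_1$ near $\{F\ge f\}$, so $U$ is bounded. In
between, $\cA U$ is at most a convex combination of $\cA U_0$ and $\cA U_1$, because
$|\omega'|\le1$ and $\omega''\ge0$. By \eqref{eq:inner} and \eqref{eq:outer},
\[
 \cA U\le-c\rho_k^\lambda\min\{F,1\}+C\eps^\alpha M\one_{\{F\le f\}}+C\eps^\theta M^p
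\]
everywhere. In both cases (A) and (B), \eqref{eq:mom} and \eqref{eq:dynkin} now yield
\begin{equation}\label{eq:main}
 \Eb\big[\rho_k^\lambda\min\{F,1\};\,X=y\big]
 \le C\eps^\alpha\,\Eb[M;\,F\le f,\,X=y]+C\eps^\theta.
\end{equation}

\medskip\noindent\textbf{Step 5. Upper bound.}
Take case (A) with $\alpha<\min\{\theta,\alpha_0\}$. The right side of
\eqref{eq:main} is then at most $C\eps^\alpha$. On $\{F\le1\}$ we have
$\rho_k\ge1/N$, so
\begin{equation}\label{eq:typical}
 \Eb[F;\,F\le1,\,X=k]\le C\eps^\alpha.
\end{equation}
Since $|h_k-m|\le C(1-\rho_k)\le CF^{1/\alpha}$, this event contributes at most
$C\eps^{\min\{\alpha,2\}}$ to $\eb$. Here we use $F^{2/\alpha}\le F$ if $\alpha\le2$,
and Jensen's inequality otherwise. For the remaining event and any $\delta>0$,
\[
 \Pb(F>1,\,X=k)\le C\eps^{\alpha-\lambda(1+\delta)}+\Pb(\rho_k<\eps^{1+\delta}).
\]
By \eqref{eq:mom}, the last term is smaller than every power of $\eps$. Sum over $k$,
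and let $\alpha\uparrow\min\{\theta,\alpha_0\}$, $\lambda\downarrow\lambda_0$ and
$\delta\downarrow0$. Together with $\eb\le C$, this gives $\eb\le\eps^{\gamma+o(1)}$.

\medskip\noindent\textbf{Step 6. Lower bound.}
Choose $k$ so that $h_k$ is a vertex of the convex hull of the features. A strictly
supporting hyperplane gives $|h_k-m|\ge c(1-\rho_k)$. So for each fixed $\delta>0$,
\begin{equation}\label{eq:vertex}
 \Pb(X=k,\ \rho_k\le1-\delta)\le C\eb,\qquad\Pb(X=k,\ F_\alpha>\delta)\le C\eb.
\end{equation}
By \eqref{eq:mom}, there is $c_1>0$ such that the event
$\mathcal D=\{\min_i\rho_i\ge c_1\eps\}$ has $\Pb(\mathcal D^c)\le\frac14\min_i\pi_i$.
The event $\mathcal D\cap\{X=k\}$ shows that $\eb\ge c\eps^2$.

It remains to prove the four bounds below. In each we may assume that $\eb\le c_0$
for a small constant $c_0$ of our choice, since otherwise the lower bound is trivial.

\emph{(a) Switches: $\eb\ge c\eps^\theta$.}
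Use \eqref{eq:dynkin} with $y=k$ and $U=\chi(\rho_k)$, where $\chi$ is smooth,
non-decreasing, equal to $-1$ on $[0,\frac12]$ and to $0$ on $[\frac34,1]$. The
coefficients of \eqref{eq:ito} are bounded, so $\cA U\le C\one_{\{\rho_k\le3/4\}}$.
With \eqref{eq:vertex}, we get
\[
 c\eps^\theta\,\Pb(X\ne k,\ \rho_k\le\tfrac12)\le C\eb+C\eps^{2\theta}.
\]
By \eqref{eq:vertex} at a second vertex $k'$, the probability on the left is at least
$\pi_{k'}-C\eb\ge c$.

\emph{(b) Noise: $\eb\ge\eps^{\alpha_0+o(1)}$ if $\alpha_0<\theta$.}
Let $y=k$ and $\alpha_0<\beta<\theta$. By \eqref{eq:SF} and \eqref{eq:mu}, there is
$f'>0$ such that $\cA F_\beta\ge cF_\beta$ on $\{F_\beta\le f'\}$ for small $\eps$.
Take $U=-\chi(F_\beta)$, where $\chi$ is smooth, non-decreasing, the identity on
$[0,f'/2]$ and constant on $[f',\infty)$. Then
$\cA U\le-cF_\beta\one_{\{F_\beta\le f'/2\}}+C\one_{\{F_\beta>f'/2\}}$. So
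\eqref{eq:dynkin} and \eqref{eq:vertex} give
\[
 \Eb[F_\beta;\,F_\beta\le f'/2,\,X=k]\le C\eb+C\eps^\theta.
\]
The event $\mathcal D\cap\{F_\beta\le f'/2,\,X=k\}$ has probability at least
$\pi_k/2$, and $F_\beta\ge c\eps^\beta$ on it. Hence $\eb\ge c\eps^\beta$. Let
$\beta\downarrow\alpha_0$.

For the last two bounds let $\lambda_0>0$, and take $y$, $\alpha$, $F$ and $f$ as in
case (B). Let $\cT=\{X=y,\ F\le f\}$ be the event that the population is nearly fixed
at the wrong trait $k$. On $\cT$ we have $|h_y-m|\ge v_*/2$. By H\"older's inequality
and \eqref{eq:mom}, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:trap}
 \Pb(\cT)\le C\eb,\qquad\Eb[M;\cT]\le C_\delta\,\eb^{\,1-\delta}.
\end{equation}

\emph{(c) Switches followed by trapping: $\eb\ge\eps^{(\theta-\lambda_0)^+ +o(1)}$.}
The function $U=-((f-F)^+)^3$ is $C^2$, non-decreasing and concave in $F$. So
\eqref{eq:inner} gives $\cA U\le C\eps^\alpha M\one_{\{F\le f\}}$. By
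\eqref{eq:vertex} and \eqref{eq:trap},
\[
 \Eb[\Gamma_{Xy}U]\le C\,\Pb(\cT)-c\,\Pb(X=k,\ F\le f/2)\le-c.
\]
Now \eqref{eq:dynkin} gives $c\eps^\theta\le C_\delta\eps^\alpha\eb^{\,1-\delta}$. If
$\lambda_0\le\theta$, let $\alpha\uparrow\lambda_0$ and $\delta\downarrow0$. If
$\lambda_0>\theta$, fix $\alpha\in(\theta,\lambda_0)$. The inequality is then false
for small $\eps$, so $\eb>c_0$. This also proves the last claim of the theorem.

\emph{(d) Noise followed by trapping: $\eb\ge\eps^{\alpha_0-\lambda_0+o(1)}$ if
$\alpha_0<\theta$.}
Use \eqref{eq:main} in case (B), with $\alpha_0<\lambda<\theta$. The event
$\mathcal D\cap\{X=y,\ F>f\}$ has probability at least $\pi_y/2$ by \eqref{eq:trap}.
The left side of \eqref{eq:main} is therefore at least $c\eps^\lambda$. Hence
$c\eps^\lambda\le C_\delta\eps^\alpha\eb^{\,1-\delta}$ for small $\eps$. Let
$\lambda\downarrow\alpha_0$, $\alpha\uparrow\lambda_0$ and $\delta\downarrow0$.

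Combine $\eb\ge c\eps^2$ with (a) and (b) if $\lambda_0=0$, and with (c) and (d) if
$\lambda_0>0$. This gives $\eb\ge\eps^{\gamma+o(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ratio}}\label{sec:pfratio}

\begin{proof}
Theorem \ref{thm:balance} gives $\cE_T/\cE_T^*\le R(r,s)$, so only the lower bounds
remain. Let $L=\log(1/\eps)$.

\medskip\noindent\textbf{Part (i).}
We keep the notation of Section \ref{sec:pfexp}, with $\theta=1$. Let $p$ be the
frequency of the trait that is currently wrong, and let $\ell=\log(p/(1-p))$. Then
$\eb=\Eb[p^2]$. By \eqref{eq:ell}, $\ell$ is a Markov process started at $0$, with
generator
\[
 \mathcal G\psi=\Big(sp-\frac r2-2\eps\sinh\ell\Big)\psi'+\frac{a^2}2\psi''
 +\eps\big(\psi(-\ell)-\psi(\ell)\big).
\]
For $(r,s)=(1,0)$ and $\psi=\log(1+e^\ell)\ge0$, we find
\[
 \mathcal G\psi\le-\tfrac12p^2+\eps(1-\ell)\le-\tfrac12p^2+\eps(1+L+\log M).
\]
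Averaging and using \eqref{eq:mom} recovers the classical bound
\begin{equation}\label{eq:opt}
 \cE_T^*/T\le(2+o(1))\,\eps L.
\end{equation}
If $r<a^2$ or $r>2a$, then $\gamma<1$, and the ratio diverges by Theorem
\ref{thm:exp}.

Now let $a^2\le r\le2a$, and fix $\delta\in(0,\frac13)$. We have
$\Pb(\ell>0)\le4\eb\to0$. Markov's inequality and \eqref{eq:typical} with
$\alpha=\frac12$ give $\Pb(-(1-\delta)L<\ell\le0)\le C\eps^{\delta/2}$. Hence
\begin{equation}\label{eq:deep}
 \Pb\big(\ell\le-(1-\delta)L\big)\to1.
\end{equation}
Take $\psi(\ell)=L\chi(\ell/L)$, where $\chi$ is smooth, $0\le\chi'\le1$, $\chi=0$ on
$(-\infty,\delta]$ and $\chi=1-3\delta$ on $[1-\delta,\infty)$. On the support of
$\psi'$ we have $p=1-o(1)$, $\eps\sinh\ell\le\eps^\delta$ and $|\psi''|\le C/L$. So,
everywhere,
\[
 \mathcal G\psi\ge-\Big(\frac r2-s+o(1)\Big)p^2+\eps\big(\psi(-\ell)-\psi(\ell)\big).
\]
Dynkin's formula gives $|\Eb\,\mathcal G\psi|\le L/T\le\eps^2L$. With
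\eqref{eq:deep}, it follows that
\[
 \Big(\frac r2-s+o(1)\Big)\eb\ge(1-3\delta-o(1))\,\eps L.
\]
Compare with \eqref{eq:opt} and let $\delta\to0$. The ratio tends to $1/(r-2s)$ if
$r>2s$, and to infinity if $r=2s$.

\medskip\noindent\textbf{Part (ii).}
First let the signal be a constant $\xi\in\{0,1\}$ with $\mathbb P(\xi=1)=\eps$. By
\eqref{eq:duncan}, $\cE^*_T$ is at most twice the entropy of $\xi$. So
$\cE_T^*\le(2+o(1))\eps L$ for all $T$. The log-odds $\ell=\log(m/(1-m))$ satisfies
\[
 d\ell=\Big(a\xi+sm-\frac r2\Big)dt+a\,dB,\qquad\ell_0=-L+o(1).
\]

Given $\xi=1$, let $\tau$ be the hitting time of $-\sqrt L$. Before $\tau$, the squared
error is $1-o(1)$ and the drift is at most $(r/2-s)^+ +o(1)$. Either $\tau$ has
infinite mean, or $B_\tau$ has mean zero. In both cases
\[
 \cE_\infty\ge\frac{(1-o(1))\,\eps L}{(r/2-s)^+ +o(1)}.
\]

Given $\xi=0$, the scale density of $\ell$ is comparable to $e^{\alpha_0\ell}$ on
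$(-\infty,0]$, because $m=e^\ell/(1+e^\ell)$ is integrable there. So $\ell$ reaches
$0$ with probability at least $c\eps^{\alpha_0}$. By the strong Markov property,
$\cE_\infty\ge c\eps^{\alpha_0}$, which is much larger than $\eps L$ if $r<a^2$.

By these two bounds and monotone convergence, the supremum of $\cE_T/\cE_T^*$ over
$\eps$ and finite $T$ is at least $R(r,s)$.

Finally, fix $\eps$ and $T$, and let $X^\sigma_t=\xi+\sigma W_{t+1}$, with $W$ an
independent Brownian motion. Its initial density is a mixture of two Gaussians.
Realise all these models on the space of $(\xi,W)$. As $\sigma\to0$,
$h(X^\sigma_t)\to\xi$ boundedly. The fields $Y_t$ of Section \ref{sec:pfwell} then
converge in $L^2$, with uniformly bounded exponential moments. Lemma
\ref{lem:volterra}, applied to $(r,s)$ and to $(1,0)$, shows that $\cE_T$ and
$\cE_T^*$ converge to their values for the constant signal. The second of these
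values is positive, so the ratios converge too.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lin}}\label{sec:pflin}

\begin{proof}
Since $h$ is unbounded, we derive the balance directly. Put $S=H^\top H$. Let $D_t$
be the Kalman-Bucy covariance, which solves the Riccati equation in \eqref{eq:lin}
with $r=1$. The error covariance $P_t$ of $\hat x_t$ satisfies $P_0=D_0=C_0$ and
\[
 \dot P=(G-aCS)P+P(G-aCS)^\top+\Sigma+a^2CSC.
\]
Optimality of the Kalman-Bucy filter gives $P\ge D$. Hence
\[
 J:=\Tr[C^{-1}P-I]-\log\det(C^{-1}D)\ge0,\qquad J_0=0.
\]
When $J$ is differentiated, the terms containing $G$ cancel, and
\[
 \dot J=-(2a-r)\Tr[SP]+(a^2-r)\Tr[SC]+\Tr[SD]
 -\Tr\big[\Sigma(C^{-1}PC^{-1}-2C^{-1}+D^{-1})\big].
\]
The matrix multiplying $\Sigma$ is at least $(C^{-1}-D^{-1})D(C^{-1}-D^{-1})\ge0$.
Integrating, we obtain
\[
 (r-2s)\,\cE_T\le\cE_T^*+(a^2-r)\,\cV_T.
\]
The solution of the Riccati equation decreases with $r$ and increases with
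$(C_0,\Sigma)$. Also, $rC$ solves the equation for $D$ with data $(rC_0,r\Sigma)$.
Thus $C$ lies between $D$ and $D/r$, and $\cV_T$ lies between $\cE_T^*$ and
$\cE_T^*/r$. This proves the upper bound.

For the lower bound, take the scalar model $G=H=1$, $\Sigma=0$. Then $C_t\to2/r$,
$D_t\to2$ and $\dot P=2(1-aC)P+a^2C^2$. So $P_t\to2a^2/(r(2a-r))$ if $r<2a$, and
$P_t\to\infty$ otherwise. Let $T\to\infty$. The last claim follows from
$a^2/r-(1+a^2-r)=(r-1)(r-a^2)/r$.
\end{proof}

\section{Conclusion}

The non-local replicator-mutator filter stays within a constant factor of the optimal
filter exactly when $(r-s)^2\le r<2(r-s)$, and the best factor is $1/(r-2s)$. The
second inequality keeps conformity from protecting a wrong majority, and it is
already needed in linear-Gaussian models. The first keeps noise from carrying rare
traits to fixation too often, and it is a purely non-linear requirement. When either
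fails, the error on slow chains is given by the exponent \eqref{eq:gamma}, for any
number and arrangement of traits.

Our results concern the error in the observed feature $h(X_t)$, and make no claim
about unobserved components of the state. Theorem \ref{thm:exp} does not identify
the sub-polynomial factors, and it assumes that every trait can mutate directly into
every other. The exponent for sparse mutation graphs, such as sequence spaces,
remains open.

\appendix
\section{Technical lemmata}

\begin{lemma}\label{lem:volterra}\textbf{Self-consistent means.}
Let $\sQ$ be a probability measure. Let $H_t(x)\in\R^n$ be measurable with
$|H|\le\kappa$, and let $Y_t(x)$ be a jointly measurable real random field with
$\E\,\sQ[e^{2Y_t}]\le\kappa'$ for $t\le T$. Then the equation
\[
 m_t=\Phi_t(m):=\frac{\sQ\big[H_t\exp(Y_t+s\int_0^tH_u\cdot m_u\,du)\big]}
 {\sQ\big[\exp(Y_t+s\int_0^tH_u\cdot m_u\,du)\big]}
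\]
has a bounded solution, unique up to null sets. Suppose that $(H^j,Y^j)$ satisfy the
same bounds, and that $(H^j_t,Y^j_t)\to(H_t,Y_t)$ in $\mathbb P\otimes\sQ$-probability
for each $t$. Then $m^j_t\to m_t$ in $L^2$ for each $t$.
\end{lemma}

\begin{proof}
Along the segment from $m$ to $m'$, the derivative of $\Phi_t$ is $s$ times the
covariance of $H_t$ and $\int_0^tH_u\cdot(m'_u-m_u)du$ under a probability measure.
Hence
\[
 |\Phi_t(m)-\Phi_t(m')|\le|s|\kappa^2\int_0^t|m_u-m_u'|\,du,
\]
and Picard iteration gives existence and uniqueness. The same estimate gives
\[
 |m^j_t-m_t|\le|\Phi^j_t(m)-\Phi_t(m)|+|s|\kappa^2\int_0^t|m^j_u-m_u|\,du.
\]
The numerator and denominator of $\Phi_t^j(m)$ converge in $L^1$, by uniform
integrability. So the first term tends to zero in probability, and it is bounded by
$2\kappa$. Take expectations and apply Gronwall's lemma. This gives convergence in
$L^1$, and hence in $L^2$ by boundedness.
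\end{proof}

\begin{thebibliography}{GACM26}\small
\bibitem[Aud09]{Aud09} J.-Y. Audibert. Fast learning rates in statistical inference
through aggregation. \emph{Ann. Statist.} 37 (2009).
\bibitem[BC09]{BC09} A. Bain and D. Crisan. \emph{Fundamentals of Stochastic
Filtering}. Springer, 2009.
\bibitem[BCNP22]{BCNP22} C. Bernardin, R. Chhaibi, J. Najnudel and C. Pellegrini. To
spike or not to spike: the whims of the Wonham filter in the strong noise regime.
arXiv:2211.02032.
\bibitem[CF23]{CF23} S. N. Cohen and E. Fausti. Exponential contractions and
robustness for approximate Wonham filters. arXiv:2305.02256.
\bibitem[CHR06]{CHR06} R. Cressman, J. Hofbauer and F. Riedel. Stability of the
replicator equation for a single species with a multi-dimensional continuous trait
space. \emph{J. Theoret. Biol.} 239 (2006).
\bibitem[CvH07]{CvH07} P. Chigansky and R. van Handel. Model robustness of finite
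state nonlinear filtering over the infinite time horizon. \emph{Ann. Appl. Probab.}
17 (2007).
\bibitem[Dun70]{Dun70} T. E. Duncan. On the calculation of mutual information.
\emph{SIAM J. Appl. Math.} 19 (1970).
\bibitem[ENS10]{ENS10} L. G. Epstein, J. Noor and A. Sandroni. Non-Bayesian learning.
\emph{B.E. J. Theor. Econ.} 10 (2010).
\bibitem[GACM26]{GACM26} F. Gonz\'alez, \"O. D. Akyildiz, D. Crisan and J. M\'iguez.
An operator-theoretic analysis of nonlinear filtering under model misspecification.
arXiv:2607.11378.
\bibitem[Gol00]{Gol00} G. Golubev. On filtering for a hidden Markov chain under
square performance criterion. \emph{Probl. Inf. Transm.} 36 (2000).
\bibitem[Har09]{Har09} M. Harper. The replicator equation as an inference dynamic.
arXiv:0911.1763.
\bibitem[HZC23]{HZC23} D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi.
High-probability risk bounds via sequential predictors. arXiv:2308.07588.
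\bibitem[Kim61]{Kim61} M. Kimura. Natural selection as the process of accumulating
genetic information in adaptive evolution. \emph{Genet. Res.} 2 (1961).
\bibitem[KZ96]{KZ96} R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite
state Markov chains. \emph{Stochastic Process. Appl.} 63 (1996).
\bibitem[Mor65]{Mor65} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace
hilbertien. \emph{Bull. Soc. Math. France} 93 (1965).
\bibitem[PW24a]{PW24a} S. Pathiraja and P. Wacker. Connections between sequential
Bayesian inference and evolutionary dynamics. arXiv:2411.16366.
\bibitem[PW24b]{PW24b} S. Pathiraja and P. Wacker. Mathematical description of
continuous time and space replicator-mutator equations for quadratic fitness
landscapes. arXiv:2412.08178.
\bibitem[Sha09]{Sha09} C. R. Shalizi. Dynamics of Bayesian updating with dependent
data and misspecified models. \emph{Electron. J. Stat.} 3 (2009).
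\bibitem[VW11]{VW11} K. Venkat and T. Weissman. Pointwise relations between
information and estimation in Gaussian noise. arXiv:1110.6654.
\bibitem[Wei10]{Wei10} T. Weissman. The relationship between causal and noncausal
mismatched estimation in continuous-time AWGN channels. \emph{IEEE Trans. Inform.
Theory} 56 (2010).
\bibitem[Won65]{Won65} W. M. Wonham. Some applications of stochastic differential
equations to optimal nonlinear filtering. \emph{J. SIAM Control Ser. A} 2 (1965).
\bibitem[Zha06]{Zha06} T. Zhang. From $\epsilon$-entropy to KL-entropy: analysis of
minimum information complexity density estimation. \emph{Ann. Statist.} 34 (2006).
\end{thebibliography}

\end{document}
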